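# Characterizing active sampling for any number of output values

Claude

*Autonomous unpublished manuscript*

**Abstract** In output identification, an algorithm must find an example of each of the $m$ values of an unknown function. Fine and Mansour characterized this task for $m=2$ in the transductive setting and asked for an extension to unknown distributions. We characterize it for every $m$ in both settings. Our results are: (1) A dimension $d_H$ such that, when each value has probability at least $\epsilon$, the active sample complexity is $\Omega(\min\{d_H,1/\epsilon\}/m)$ and $O(m(d_H+\log m)\log(1/\epsilon))$. For each fixed $m$ the upper bound is tight. (2) A transductive trichotomy: the complexity is constant, logarithmic or linear in the pool size. (3) A proof that the two settings have the same efficiently identifiable classes when $m\le3$, and are exponentially far apart for every $m\ge4$.

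**Keywords** Active sampling · Output identification · Separation dimension · Conditional sampling · Star number

## 1 Introduction

A test generator often has to exhibit each of several rare behaviors of a system, without needing an accurate model of the system. Fine and Mansour (2007) formalized this as *output identification*. An unknown function from a known class $\mathcal F$ takes $m$ values, and an input must be found for each of them. In the *transductive setting*, the algorithm queries labels in a given pool of $s$ points. In the *distributional setting*, it draws labeled examples from an unknown distribution, conditioned on sets of its choice, and each value has probability at least $\epsilon$. The trivial costs are $s$ and $O((\log m)/\epsilon)$. An algorithm is considered efficient if its cost is polylogarithmic in $s$ or in $1/\epsilon$.

The main theorem of Fine and Mansour concerns two values in the transductive setting. A class of *separation dimension* $d$ needs $\Omega(\min\{d,s\})$ queries, and $O(d^2\log^2s)$ suffice. They report two personal communications: Gilad-Bachrach improved the upper bound to match the lower bound, and Srebro extended the characterization to multi-valued functions. After these improvements, they leave the distributional setting open.

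Our main result characterizes the distributional setting for every $m$. We define a *hidden separation dimension* $d_H$ and prove that the active sample complexity $Q(\epsilon)$ satisfies
$$\Omega\left(\frac{\min\{d_H,1/\epsilon\}}{m}\right)\le Q(\epsilon)\le O\left(m(d_H+\log m)\log\frac1\epsilon\right).$$
For fixed $m$, every class therefore has complexity either $O(\log(1/\epsilon))$ or $\Theta(1/\epsilon)$. The product $d_H\log(1/\epsilon)$ cannot be improved for any $m\ge2$. When $m=2$, the new dimension lies between $d-1$ and $2d$, and we determine the exact rate of every class.

One might expect the transductive characterization to carry over to unknown distributions. We prove that it does for $m\le3$ and fails for every $m\ge4$. There is a four-valued class that needs $O(\log s)$ queries on every pool, but $\Omega(1/\epsilon)$ examples under an unknown distribution. To make this comparison we also classify the transductive rates for all $m$. Finally, efficient identification does not require learnability: we give a three-valued class with $Q(\epsilon)=O(\log(1/\epsilon))$ that is not PAC learnable.

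The separation dimension is the *star number* of Hanneke and Yang (2015), centered at a constant function. Centered star numbers are studied by Hanneke (2024). Dughmi et al. (2026) use one to characterize the cost of finding a single positive example, in a model that charges separately for draws and labels. The difficulty in our problem is that several values can be missing at once, and then the star number no longer gives the answer. We have not seen a statement of Srebro's result, and Theorems 1 and 2, which are transductive, may overlap with it.

Several of our tools are borrowed. The leave-one-out argument of Theorem 2 follows Clarkson (1995) and Kane et al. (2017), and our main algorithm uses Clarkson-style reweighting. Its use of exchangeability is in the spirit of the one-inclusion strategy (Haussler et al. 1994). The oracle is known in property testing as conditional sampling (Canonne et al. 2015; Chakraborty et al. 2016), where conditioning on random sets is a standard device. Gouleakis et al. (2017) used such sets for weighted sampling from a data set. We need a version for arbitrary unknown point masses.

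## 2 The model

Let $[m]=\{1,\dots,m\}$ with $m\ge2$. Let $\mathcal F$ be a class of functions $\mathcal X\to[m]$, at least one of which is onto. We take $\mathcal X$ to be countable, so that all subsets are measurable. A *transversal* of $f$ is a tuple $z=(z_1,\dots,z_m)$ with $f(z_k)=k$ for all $k$. We also regard it as a set. Algorithms may be randomized, and computation is free.

In the distributional setting, the algorithm knows $\mathcal F$ and $\epsilon\le1/m$. The target $f\in\mathcal F$ and the distribution $D$ are unknown, and $D(f^{-1}(k))\ge\epsilon$ for all $k$. An oracle call with $Y\subseteq\mathcal X$ returns $(x,f(x))$, where $x$ is drawn from $D$ conditioned on $Y$. If $D(Y)=0$ the oracle reports an error; the call is charged and the algorithm continues. We write $Q(\epsilon)$ for the optimal worst-case expected number of calls until all values have been seen.

In the transductive setting, the algorithm receives a pool $S$ of at most $s$ points on which $f$ takes all $m$ values. We write $T(s)$ for the optimal worst-case expected number of label queries until all values have been seen. Allowing the algorithm to name its final examples without querying them would save at most $m$ queries. Pools that miss some values, which Fine and Mansour also allow, are treated at the end of Sect. 3.

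Label queries simulate the oracle for the uniform distribution on $S$, so
$$T(s)\le Q(1/s).\tag{1}$$

For $m=2$ and a value $b$, points $x_1,\dots,x_n$ are *$b$-separated* if there are $f_i\in\mathcal F$ with $f_i(x_j)=b$ exactly when $j=i$. The separation dimension $d$ is the supremum of such $n$ over both values $b$. For any $m$, the points form a *star* if there are values $c_j$ and functions $f_i\in\mathcal F$ with $f_i(x_j)\ne c_j$ exactly when $j=i$. The star number $\mathfrak s$ is the supremum of the sizes of stars.

## 3 Transductive setting: multiple output values

### 3.1 Transversal separation dimension: definition

Functions $f_1,\dots,f_n\in\mathcal F$ with transversals $W_1,\dots,W_n$ form a *separated family* if there is a function $c:\bigcup_jW_j\to[m]$ that is not onto and satisfies $f_i=c$ on $W_j$ whenever $j\ne i$. The *transversal separation dimension* $d_T$ is the supremum of the sizes of separated families.

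Choose from each $W_i$ the point at which $f_i$ takes a fixed value missed by $c$. These points form a star, so $d_T\le\mathfrak s$. For $m=2$ they show that $d_T\le d$. Conversely, separated points $x_1,\dots,x_n$ give a separated family with $W_i=\{x_i,x_n\}$ for $i<n$. Thus $d_T\ge d-1$ when $m=2$.

*Example 1* Fix a tournament on $\mathbb N$. For each vertex $v$, let $f_v(v)=3$, and let $f_v(x)$ be $1$ if $v\to x$ and $2$ if $x\to v$. The members $f_{v_i}$ of a separated family are distinct, and $v_i\in W_i$. For $i\ne j$, the values $c(v_j)=f_{v_i}(v_j)$ and $c(v_i)=f_{v_j}(v_i)$ are different elements of $\{1,2\}$. Hence $d_T\le2$. For a random tournament, however, the class almost surely realizes every $\{1,2\}$-valued function on every finite set. It then has infinite star number and is not PAC learnable.

### 3.2 Transversal separation dimension: lower bound

**Theorem 1** $T(s)\ge\frac12\min\{d_T,\lfloor s/m\rfloor\}$.

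*Proof* Take a separated family of size $n=\min\{d_T,\lfloor s/m\rfloor\}$, the pool $\bigcup_jW_j$, and a uniformly random target $f_i$. On the pool, $f_i$ equals $c$ outside $W_i\setminus\bigcup_{j\ne i}W_j$. The algorithm must query this set, and until it does, its answers do not depend on $i$. These $n$ sets are disjoint, so it needs at least $n/2$ queries in expectation. □

### 3.3 Transversal separation dimension: upper bound

**Theorem 2** $T(s)=O(m^2(d_T+m)\log s)$.

*Proof* Let $L\subseteq S^m$ be the set of transversals of functions consistent with the answers so far, and let $r=2\max\{d_T,m\}$. In each round, draw $r-1$ independent uniform tuples from $L$ and query all their points.

For the analysis, draw one more tuple, obtaining $z^1,\dots,z^r$. Call an index $i$ *special* if $f$ misses a value on the union of the other tuples, and some $g\in\mathcal F$ agrees with $f$ on that union and has transversal $z^i$.

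If $f$ misses a value on the union of all $r$ tuples, the special indices give a separated family. Otherwise, each special tuple carries a value that no other tuple carries. In either case there are at most $r/2$ special indices. By symmetry, $r$ is special with probability at most $1/2$.

If the algorithm has not finished and $z^r$ remains in the updated set $L'$, then $r$ is special. Therefore $E[|L'|\cdot\mathbf 1\{\text{unfinished}\}]\le|L|/2$. Since $L$ is never empty, more than $j$ rounds are needed with probability at most $s^m2^{-j}$. The expected number of rounds is $O(m\log s)$, and each uses at most $mr$ queries. □

Call a finite set $H$ *critical* if, for each $x\in H$, some function in $\mathcal F$ is onto on $H$ but not on $H\setminus\{x\}$.

**Corollary 1** *For a fixed class, $T(s)$ is $\Theta(1)$ if critical sets have bounded size, $\Theta(\log s)$ if they have unbounded size and $d_T<\infty$, and $\Theta(s)$ if $d_T=\infty$.*

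*Proof* Take a minimal $H\subseteq S$ such that every function that is onto on $S$ is onto on $H$. This set is critical, and querying it suffices. This proves the first case.

Suppose critical sets have unbounded size. Choose $n=\lfloor s/m\rfloor$ points $x$ of a critical set $H$. For each, take a witnessing function $f_x$ and a transversal of $f_x$ inside $H$. Let the pool be the union of these transversals. Under $f_x$, the algorithm must query $x$. Over all answer sequences, the first $q$ queries of a deterministic algorithm involve fewer than $m^q$ points. A uniformly random $f_x$ therefore forces $\Omega(\log_m n)$ expected queries. Theorems 1 and 2 give the remaining bounds. □

*Pools with missing values* Suppose instead that the algorithm must find whichever values occur in $S$, and then stop. The complexity then lies between $\min\{\mathfrak s,s\}/8$ and $\mathfrak s(1+\ln s)$.

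For the upper bound, scan $S$ in random order and query each point whose label is not yet determined (Cohn et al. 1994). Among any $j$ points, those whose labels are not determined by the others form a star. So the $j$th point is queried with probability at most $\mathfrak s/j$.

For the lower bound, take a star of size $n=\min\{\mathfrak s,s\}$ and color the values red or blue at random. For some coloring, at least $n/4$ indices have $c_i$ red and $f_i(x_i)$ blue. On the pool of these points, the argument of Theorem 1 applies.

That version of the task thus costs about as much as learning all the labels. It is the promise that every value occurs, which is part of the distributional model, that makes Example 1 easy.

## 4 Distributional setting: multiple output values

The algorithm of Theorem 2 queries whole candidate transversals. Under an unknown distribution, one point of a candidate may be in the support while the others are not. The missing values can then hide separately, each among its own decoys. The next definition measures this possibility.

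### 4.1 Hidden separation dimension: definition

A *fork* of length $n$ consists of:

- a function $f\in\mathcal F$ and a transversal $z$ of $f$;
- a nonempty proper subset $U\subset[m]$ of *hidden values*;
- a sequence $A$ of $n-1$ examples $(x,f(x))$, none with a value in $U$, where repetitions are allowed;
- an index $i\in[n]$, and a *decoy value* $c_k\in[m]$ for each $k\in U$.

Let $R=\{(z_l,l):l\notin U\}$. For $k\in U$, let $u^k$ be $A$ with $(z_k,c_k)$ inserted at position $i$. The pair $(R,u^k)$ is the $k$th *view* of the fork.

A *guesser* assigns a distribution $p(\cdot\mid R,u)$ on $[n]$ to every possible $R$ and every $u\in(\mathcal X\times[m])^n$. Its *score* on a fork is
$$\frac1{|U|}\sum_{k\in U}p(i\mid R,u^k).$$
This is the probability that it locates the inserted point when shown one random view.

The class *hides at length $n$* if there is a finitely supported distribution on forks of length $n$ under which every guesser has expected score at most $2/n$. The *hidden separation dimension* $d_H$ is the supremum of these $n$. Like the separation dimension, it is witnessed by finitely many points and functions.

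**Lemma 1** *The class hides at every length $n\le d_H$. For $n>d_H$, some guesser has score at least $2/n$ on every fork of length $n$.*

*Proof* Let $\nu$ witness length $n\ge2$. Obtain $\nu'$ by deleting a uniformly random position other than $i$. Given a guesser for length $n-1$, define one for length $n$ that deletes a uniformly random position and then applies it. The new guesser's score under $\nu$ is $(n-1)/n$ times the old one's score under $\nu'$. Hence the latter is at most $2/(n-1)$, which proves the first statement.

Let $n>d_H$. By the minimax theorem, each finite set of forks admits a guesser with score at least $2/n$ on all its members. Guessers form a product of simplices, which is compact, and each fork imposes a closed condition. So one guesser meets all the conditions. □

*Relation to the other dimensions* Consider $(R,u)$ with $u=((x_j,a_j))_{j\le n}$, and let $U$ be the set of values absent from $R$. Call position $i$ *feasible* if $a_j\notin U$ for all $j\ne i$, and some $g_i\in\mathcal F$ agrees with $R$ and with all entries other than the $i$th, while $g_i(x_i)\in U$. In every view of a fork, the true index is feasible.

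**Lemma 2** *There are at most $\mathfrak s$ feasible positions, and at most $d_T$ if $|U|=1$. Consequently $d_H\le2\mathfrak s$. For $m=2$ we have $d-1\le d_H\le2d_T\le2d$.*

*Proof* We may assume there are at least two feasible positions. Then no $a_j$ lies in $U$, and the feasible points form a star. If $|U|=1$, the points of $R$ together with $x_i$ form a transversal of $g_i$. These transversals give a separated family, with $c$ specified by $R$ and $u$.

Guessing a uniformly random feasible position scores at least $1/\mathfrak s$, and at least $1/d_T$ when $m=2$. This proves the upper bounds on $d_H$.

Finally, let $m=2$, let $x_1,\dots,x_{n+1}$ be $b$-separated, and let $a$ be the other value. The pair $R=\{(x_{n+1},a)\}$, $u=((x_j,a))_{j\le n}$ is the view of a fork with index $i$ for every $i\in[n]$. Under the uniform distribution on these forks, every guesser scores $1/n$. □

### 4.2 Hidden separation dimension: lower bound

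**Theorem 3** $Q(\epsilon)=\Omega(\min\{d_H,1/\epsilon\}/m)$.

*Proof* Let $n=\min\{d_H,\lfloor1/\epsilon\rfloor-m+1\}$. Take an algorithm with worst-case expected cost $C$, and put $q=\lceil2C\rceil$. Extend it arbitrarily so that it makes at least $q$ calls on every transcript, including transcripts inconsistent with $\mathcal F$.

Any finite list of labeled points defines an oracle. At each call it orders the entries uniformly at random and returns the first entry whose point is in the requested set, or an error if there is none. Define a guesser as follows. On $(R,u)$, run the algorithm for $q$ calls on the list formed by $R$ and $u$. Choose one call uniformly, and output the position in $u$ of the entry it returned. If there is no such position, output anything.

Fix a fork. Its *true list* consists of $A$ and all $m$ examples $(z_l,l)$. This list has at most $1/\epsilon$ entries, so its oracle is that of a legal instance with target $f$. With probability at least $1/2$, the run on the true list receives a hidden value within $q$ calls.

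Couple this run with the runs on all the views. Use the same random seed for the algorithm, identify $(z_k,c_k)$ with $(z_k,k)$, and restrict each random order to the entries of the view. Suppose the first hidden entry returned in the true run is $(z_k,k)$. All earlier answers were errors or came from $R$ and $A$. So the run on the $k$th view is identical up to that call, and on that call it receives position $i$.

The guesser therefore scores at least $1/(2mq)$ on every fork. By Lemma 1, $1/(2mq)\le2/n$, that is, $q\ge n/(4m)$. Together with $C\ge m$, this proves the theorem. □

### 4.3 Hidden separation dimension: upper bound

We use the guesser of Lemma 1 to raise the weights of points that carry unseen values. This requires sampling according to the weights, although the masses under $D$ are unknown and may vary enormously. We replace $D$ by a measure $\lambda$ from which weighted sampling is cheap. The algorithm never needs to know $\lambda$.

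*The reference set* Put each point in a set $Y_0$ independently with probability $\epsilon/8$, and let $M=D(Y_0)$. Define
$$\lambda(x)=\frac{D(x)}{D(x)+M}\quad\text{if }x\notin Y_0\text{ and }D(x)>0,$$
and $\lambda(x)=0$ otherwise. Call $Y_0$ *good* if $\lambda(\mathcal X)\le32/\epsilon$ and $\lambda(f^{-1}(k))\ge1/2$ for every $k$.

**Lemma 3** *The set $Y_0$ is good with probability at least $1/2$.*

*Proof* For $D(x)>0$, independence gives
$$\frac\epsilon8E\lambda(x)\le\frac\epsilon8E\frac{D(x)}{D(x)+D(Y_0\setminus\{x\})}=E\left[\frac{D(x)}{D(Y_0)};\ x\in Y_0\right].$$
The right side sums to at most $1$ over $x$. By Markov's inequality, each of the events $\lambda(\mathcal X)>32/\epsilon$ and $M>\epsilon/2$ has probability at most $1/4$.

If $M\le\epsilon/2$, then $B=D(f^{-1}(k)\setminus Y_0)\ge\epsilon/2\ge M$. Every point of this set has mass at most $B$, so $\lambda(f^{-1}(k))\ge B/(B+M)\ge1/2$. □

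*Weighted probes* Fix a good $Y_0$ and weights $w:\mathcal X\to(0,1]$. A *probe* puts each $x\notin Y_0$ in a set $Y$ independently with probability $w(x)$, and calls the oracle with $Y\cup Y_0$. It is a *hit* if it returns a point of $Y$. Let $\pi(x)$ be the probability of a hit at $x$, and set
$$\theta=\sum_x\pi(x),\qquad V=\sum_xw(x)\lambda(x).$$

**Lemma 4** *For all $x$, $(1-\theta)w(x)\lambda(x)\le\pi(x)\le w(x)\lambda(x)$.*

*Proof* All three terms vanish unless $x\notin Y_0$ and $D(x)>0$. In that case
$$\pi(x)=w(x)\lambda(x)\,E\frac{D(x)+M}{D(x)+M+D(Y\setminus\{x\})}.$$
The fraction is at most $1$ and at least $M/(M+D(Y))$, where $0/0$ is read as $1$. The expectation of the last quantity is the probability of no hit, which is $1-\theta$. □

Summing over $x$ gives the first pair of inequalities below, and in particular $\theta>0$. Writing $\mu=\pi/\theta$ for the distribution of a hit, we obtain
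$$(1-\theta)V\le\theta\le V,\qquad(1-\theta)\frac{w(x)\lambda(x)}V\le\mu(x).\tag{2}$$
Thus hits nearly follow the weighted measure as long as $\theta$ is small. The algorithm rescales the weights to keep $\theta$ near a small constant.

*Reweighting algorithm* Let $n=d_H+1$, and let $p$ be the guesser of Lemma 1. Put $N=\lceil100n+20000\ln(200m)\rceil$. Begin with one call on $\mathcal X$. The algorithm keeps a set $R$ with one example of each value seen, and the set $U$ of unseen values. Both are updated at the end of each round, and the algorithm stops when $U$ is empty.

An *attempt* draws a fresh $Y_0$, sets $w\equiv1$, and runs for at most $\lceil50m\ln(800/\epsilon)\rceil$ rounds. Attempts are repeated until the algorithm stops. Each round makes $N$ independent probes and counts the number $H$ of hits.

1. If $H>N/10$, replace $w$ by $w/2$.
2. If $H<N/100$, replace $w$ by $\min\{1,2w\}$.
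3. Otherwise, let $A$ be the sequence of the first $n-1$ hits with their labels, and draw $i\in[n]$ uniformly. Write $A[x,c]$ for $A$ with $(x,c)$ inserted at position $i$. Replace $w$ by $\min\{1,(1+g)w\}$, where
$$g(x)=\min\left\{1,\ \frac n{2|U|}\min_{c\in[m]}p\bigl(i\mid R,A[x,c]\bigr)\right\}.$$

**Lemma 5** *Condition on the past and on which probes of a round are hits, and suppose Step 3 is taken. Then*
$$E\sum_x\mu(x)g(x)\le\frac1{2|U|}.$$
*Moreover, if the round sees no new value, the numbers $G_k=\inf\{g(x):f(x)=k\}$ satisfy $\sum_{k\in U}G_k\ge1$.*

*Proof* Under the conditioning, the hits are independent with law $\mu$. Draw a further independent $x\sim\mu$. The sequence $A[x,f(x)]$ is i.i.d. and independent of $i$, so $E\,p(i\mid R,A[x,f(x)])=1/n$. This gives the first statement.

For the second, choose any $z_k\in f^{-1}(k)$ for each $k\in U$, and let $c_k$ attain the inner minimum in $g(z_k)$. No entry of $A$ has a value in $U$, so these choices, together with $f,R,A,i$, form a fork. By Lemma 1,
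$$\sum_{k\in U}\frac n{2|U|}p(i\mid R,A[z_k,c_k])\ge1.$$
Truncating each summand at $1$ preserves this inequality, so $\sum_kg(z_k)\ge1$. Now take the infimum over each $z_k$. □

**Theorem 4** $Q(\epsilon)=O(m(d_H+\log m)\log(1/\epsilon))$.

*Proof* Consider an attempt with a good $Y_0$, and ignore the limit on its number of rounds for now. Let $\omega_k=\inf\{w(x):f(x)=k\}$, which is always positive. We use the potential
$$\Phi=\sum_{k\in U}\ln\frac{4V}{\omega_k}+\frac1{10}\bigl|\ln(25V)\bigr|.$$
Since $Y_0$ is good, $\omega_k\le2V$. Each term of the sum is therefore at least $\ln2$. So $\Phi\ge0$, and removing a value from $U$ lowers $\Phi$ by at least $\ln2$. Initially $V\in[1/2,32/\epsilon]$ and $|U|<m$, so $\Phi\le m\ln(800/\epsilon)$.

Call a round *accurate* if $|H/N-\theta|\le0.005$. By Hoeffding's inequality, a round is inaccurate with probability at most $1/(100m)$. In any round, $V$ and all the $\omega_k$ are either all halved, or all multiplied by factors in $[1,2]$. Hence $\Phi$ never grows by more than $m$.

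Now condition on a pattern of hits that makes the round accurate. There are three cases.

*Step 1.* By (2), $V\ge\theta>0.095>2/25$. Halving preserves each ratio $V/\omega_k$ and lowers $|\ln(25V)|$ by $\ln2$. So $\Phi$ drops by at least $(\ln2)/10$.

*Step 2.* Here $\theta<0.015$, so $V<1/50$ by (2). Each $\omega_k$ is below $1/2$ and therefore doubles. The quantity $V$ is multiplied by $e^a$ for some $a\in[0,\ln2]$, and stays below $1/25$. The change in $\Phi$ is at most
$$|U|(a-\ln2)-a/10\le-(\ln2)/10.$$

*Step 3.* Here $\theta\le0.105$, so $V<1/4$ and $\omega_k<1/2$. Thus $\ln\omega_k$ grows by at least $\ln(1+G_k)\ge G_k\ln2$. By (2), $\ln V$ grows by at most $\sum_x\mu(x)g(x)/0.895$. The last term of $\Phi$ grows by at most $(\ln2)/10$. By Lemma 5, either a value leaves $U$ or $\sum_{k\in U}G_k\ge1$, and each alternative lowers $\Phi$ by at least $\ln2$. Using the first part of Lemma 5, the expected change is at most
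$$\frac1{2\cdot0.895}+\frac{\ln2}{10}-\ln2<-0.06.$$

In all three cases the expected change is below $-0.06$. Including inaccurate rounds, the expected change given the past is at most $-0.06\cdot0.99+0.01<-0.04$. Since $\Phi\ge0$, summing over rounds shows that their expected number is at most $25m\ln(800/\epsilon)$.

By Markov's inequality and Lemma 3, each attempt finishes within its limit with probability at least $1/4$. The expected number of calls is therefore $O(Nm\log(1/\epsilon))$. □

**Corollary 2** *For a fixed class, $Q(\epsilon)=O(\log(1/\epsilon))$ if $d_H<\infty$, and $Q(\epsilon)=\Theta(1/\epsilon)$ otherwise.*

## 5 Comparing the two settings

By (1) and Theorems 1 and 4, finite $d_H$ implies finite $d_T$. We now determine when the converse holds.

### 5.1 At most three output values

**Theorem 5** *If $m\le3$, then $d_H\le576\,d_T(d_T+1)$.*

*Proof* Lemma 2 covers $m=2$. Let $m=3$ and $d_T<\infty$, and take any finitely supported distribution on forks of length $n$. One of the six possible sets $U$ has probability at least $1/6$. Condition on it. If $|U|=1$, Lemma 2 gives a guesser with score at least $1/d_T$.

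Otherwise, say $U=\{1,2\}$. Choose $y\in\mathcal X$ and $a\in U$ to maximize $\eta=\Pr[f(y)=a]$. Put $r=2(d_T+1)$. We claim that $\eta>1/(12r)$.

Suppose not, and draw $r$ independent forks, with functions $f_j$ and transversals $W_j$. For $l\ne j$, the probability that $f_j$ is not identically $3$ on $W_l$ is at most $6\eta$. So with probability at least $1/2$, $f_j$ equals $3$ on all the other transversals. For some outcome, at least $r/2=d_T+1$ indices have this property. They form a separated family with $c\equiv3$, a contradiction.

Now let the guesser add $(y,a)$ to $R$ and choose a uniformly random feasible position, if one exists. By Lemma 2 there are at most $d_T$ of them. The true index is among them whenever $f(y)=a$ and the view shown belongs to the other hidden value. So the expected score is at least $\eta/(2d_T)$.

Removing the conditioning, some guesser has expected score at least $1/(288\,d_T(d_T+1))$. If the class hides at length $n$, this is at most $2/n$. □

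In particular, the unlearnable class of Example 1 has $Q(\epsilon)=O(\log(1/\epsilon))$.

### 5.2 Four or more output values

The next construction is modeled on set intersection. The points with values $1$ and $2$ lie in the same column, and they hold two secret shares of the rest of the function.

**Theorem 6** *For every $m\ge4$ there is a class with $T(s)=O(m+\log s)$ and $Q(\epsilon)=\Omega(1/(m\epsilon))$.*

*Proof* A *tag* is a finite subset of $\mathbb N$. Fix a linear order on tags. The domain contains all triples $(j,a,r)$ of a *column* $j\in\mathbb N$, a *side* $a\in\{1,2\}$ and a tag $r$. It also contains points $o_3,\dots,o_m$, and every function maps $o_l$ to $l$.

A function is specified by a column $i$ and two tags $r_1,r_2$. Let $\sigma_j=1$ if $j\in r_1\triangle r_2$, and $\sigma_j=2$ otherwise. The value at $(j,a,r)$ is as follows.

- If $j<i$, it is $3$.
- If $j>i$, it is $3$ when $a=\sigma_j$, and $4$ otherwise.
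- If $j=i$, it is $3$ when $r<r_a$, it is $a$ when $r=r_a$, and it is $4$ when $r>r_a$.

A legal pool contains $(i,1,r_1)$ and $(i,2,r_2)$. Consider the columns in which the pool meets both sides, and fix a representative on each side of each. Call such a column *low* if both representatives have value $3$. Columns before $i$ are low and columns after $i$ are not. Binary search finds the last low column and the first column that is not low, and $i$ is one of them.

Binary search over the tags on each side of these two candidates then finds the values $1$ and $2$. This reveals $i,r_1,r_2$, and hence the target. Another $m-2$ queries finish the task.

For the lower bound, we show that the class hides at every length $n$. Choose $i\in[n]$ and tags $r_1,r_2,\rho_1,\dots,\rho_n\subseteq[n]$ independently and uniformly. Take the function specified by $i,r_1,r_2$, with $U=\{1,2\}$ and $z_l=o_l$ for $l\ge3$. Let both decoy values be $3$. Let $A$ list the examples $((j,\sigma_j,\rho_j),3)$ for $j\in[n]\setminus\{i\}$, in order.

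In the $k$th view, entry $i$ is $((i,k,r_k),3)$. For either $k$, the tags $r_k$ and $r_1\triangle r_2$ are independent and uniform. So when $k$ is uniform, the $n$ sides and $n$ tags in the view are independent and uniform, whatever $i$ is. Every guesser has expected score exactly $1/n$. Thus $d_H=\infty$, and Theorem 3 applies. □

## 6 Tightness of the upper bounds

For two values, the transductive complexity need not grow with $s$, by Gilad-Bachrach's result. We show that this is the only case in which the logarithmic factor can be removed.

Let $\mathcal G_{r,L}$ be the binary class on $[r]\times[L]$, viewed as $r$ rays, that contains the following function for each $j\in[r]$ and $\tau\in[L]$. Its value is $2$ on $\{j\}\times\{\tau,\dots,L\}$ and $1$ elsewhere. The next lemma is proved in the appendix.

**Lemma 6** *For all $r\ge1$ and $n\ge2$, and all sufficiently large $L$, the class $\mathcal G_{r,L}$ has $Q(1/(rn))=\Omega(r\log n)$.*

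**Theorem 7** *For all $m,r\ge2$ there is a class with $d_T,d_H=O(r)$ and $Q(\epsilon)=\Omega(r\log(1/\epsilon))$ whenever $1/\epsilon\ge(r+m)^4$. If $m\ge3$, it also has $T(s)=\Omega(r\log s)$ whenever $s\ge(r+m)^4$.*

*Proof* For $m=2$, take the class above with infinite rays. A $2$-separated set has at most one point on each ray, and a $1$-separated set has at most two points. Hence $d\le r$. Apply Lemma 2, and Lemma 6 with $n=\lfloor1/(r\epsilon)\rfloor$.

For $m\ge3$, the domain is $[r]\times\mathbb Z$, together with $m-3$ points that have the fixed values $4,\dots,m$. For $\tau\in\mathbb Z^r$, let $g_\tau(l,x)$ be $1$ if $x<\tau_l$ and $2$ otherwise. The class consists of the functions $f_{\tau,j}$ obtained from $g_\tau$ by changing the value at $(j,\tau_j)$ to $3$.

On each line, each value occupies an interval. A star therefore cannot contain three points on one line with the same center value. So $\mathfrak s\le6r$, and both dimensions are $O(r)$.

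Take the pool $[r]\times\{0,\dots,n+1\}$ with the fixed points, where $n=\lfloor(s-m)/r\rfloor-2\ge\sqrt s$. Choose $\tau\in[n]^r$ and $j\in[r]$ independently and uniformly. Run a deterministic algorithm for $q=\lfloor(r/4)\log_2n\rfloor-1$ queries with answers from $g_\tau$. Say that line $l$ is *found* if $(l,\tau_l)$ is queried.

If at least $e=\lceil r/2\rceil$ lines are found, then $\tau$ is determined by the binary answers, a set of $e$ queries that found different lines, and its remaining $r-e$ coordinates. This event therefore has probability at most $4^qn^{-e}\le1/4$. Otherwise, line $j$ is found with probability at most $1/2$.

The run on $f_{\tau,j}$ is the same until line $j$ is found. So with probability at least $1/4$ it needs more than $q$ queries. This bounds $T$, and (1) gives the bound on $Q$. □

*Binary output values* Call $x_1,\dots,x_e$ a *$b$-sequence* if there are $f_i\in\mathcal F$ with $f_i(x_i)=b$ and $f_i(x_j)\ne b$ for $j<i$. The maximal length is an eluder dimension with a constant center, and the Ramsey step below is that of Li et al. (2022).

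**Corollary 3** *For $m=2$, $\Omega(\min\{d,1/\epsilon\})\le Q(\epsilon)\le O(d\log(1/\epsilon))$. For a fixed class, $Q(\epsilon)$ is $\Theta(1)$ if $b$-sequences have bounded length for both $b$, $\Theta(1/\epsilon)$ if $d=\infty$, and $\Theta(\log(1/\epsilon))$ otherwise.*

*Proof* The two bounds follow from Lemma 2 and Theorems 3 and 4.

Suppose the lengths are bounded, and let $b$ be the value missing after the first call. Repeatedly call the oracle on the set of points at which some consistent function has value $b$. The returned points form a $b$-sequence, so the number of calls is bounded.

Suppose $b$-sequences have unbounded length and $d<\infty$. Color a pair $i<j$ according to whether $f_i(x_j)=b$. A homogeneous set on which this fails is $b$-separated, and so has size at most $d$. By Ramsey's theorem there are arbitrarily long subsequences with $f_i(x_j)=b$ exactly when $j\ge i$. These are copies of $\mathcal G_{1,L}$, and Lemma 6 applies. □

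## 7 Conclusion and open problems

Efficient output identification is characterized by $d_T$ on pools and by $d_H$ under unknown distributions. The two conditions are equivalent exactly when there are at most three values. For each fixed $m$, the worst-case distributional complexity is of order $d_H\log(1/\epsilon)$ for small $\epsilon$.

Several questions remain. We have not determined the optimal dependence on $m$. For $m\ge3$, we do not know whether a distributional rate can lie strictly between constant and logarithmic. Our probes use independent random subsets of a countable domain and may receive error answers, and it would be useful to know whether these features are necessary. Finally, the guesser comes from a minimax argument, and computing it efficiently for natural classes is open.

## Appendix: Rays under an unknown distribution: analysis

We prove Lemma 6. The idea is to place the support so that the algorithm cannot favor one unseen point of a ray over its unseen neighbor. We use Ramsey's theorem in the manner of Moran et al. (1985), followed by a dyadic averaging argument similar to that of Drucker (2013).

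Let $q$ be the largest integer with $3^q\le(n+1)^{r/4}/4$. We may assume $q\ge1$, since otherwise the claimed bound is constant. Fix an algorithm, extended to make at least $q$ calls on every transcript.

For $a_1<\dots<a_{rn}$ in $[L]$, let $D_a$ be uniform on the points $(\lceil v/n\rceil,a_v)$, and call $v$ the *rank* of that point. Each ray receives $n$ consecutive ranks. In the *blank run*, the algorithm makes $q$ calls under $D_a$ and all labels are reported as $1$. For a sequence $\sigma$ of at most $q$ ranks and errors, let $P_a(\sigma)$ be the probability that the answers begin with $\sigma$.

Fix $\delta>0$ and an integer $J$. Color each set $\{a_1,\dots,a_{rn}\}$ by the numbers $P_a(\sigma)$, rounded down to multiples of $\delta$. For large $L$, Ramsey's theorem gives a monochromatic set $K$ of size $rn+2^J$. The required $L$ does not depend on the algorithm.

**Claim** *Let $|\sigma|<q$, and let $v,v+1$ be ranks on the same ray, neither of which occurs in $\sigma$. For every $a\subseteq K$,*
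$$|P_a(\sigma,v)-P_a(\sigma,v+1)|\le2\delta+2^{q/2+1}/\sqrt J.$$

*Proof* Fix all coordinates other than $a_v,a_{v+1}$ in $K$, leaving a run $I$ of $2^J$ consecutive elements available for these two. Put $t=|\sigma|+1$.

Given the algorithm's random seed, $\sigma$ determines the first $t$ query sets. For $y\in I$, let $\chi(y)\in\{0,1\}^t$ record which of these sets contain the point at position $y$ on the ray in question. With $a_v=y<y'=a_{v+1}$, the difference of the two probabilities given the seed has the form $\kappa(\chi(y),\chi(y'))$. Here $|\kappa|\le1$. Also $\kappa$ is antisymmetric, because exchanging the membership patterns of the two points exchanges the two probabilities. Extend $\kappa$ bilinearly.

Starting from $I$, pass to a random half $J$ times. The empirical distributions of $\chi$ on the successive runs form a martingale in the Euclidean unit ball. Its expected squared increments therefore sum to at most $1$. Pick one of the $J$ steps uniformly, and let $e_0,e_1$ be the empirical distributions on the left and right halves at that step. The increment is $\pm(e_1-e_0)/2$, so $E\|e_1-e_0\|_2^2\le4/J$.

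Choose $y$ and $y'$ independently and uniformly from these left and right halves. Since $\kappa(e_0,e_0)=0$,
$$|E\kappa(\chi(y),\chi(y'))|=|E\kappa(e_0,e_1-e_0)|\le E\|e_1-e_0\|_1\le2^{q/2+1}/\sqrt J.$$
The law of $(y,y')$ does not depend on the seed, so the bound survives averaging over the seed. As $K$ is monochromatic, the difference for any $a\subseteq K$ is within $2\delta$ of this average. □

Fix $a\subseteq K$. Let $Z_l$ be the number of support points on ray $l$ above the highest one returned so far, starting from $Z_l=n$. Define
$$\Gamma=\prod_{l=1}^r\sqrt{\frac{n+1}{Z_l+1}},$$
which is initially $1$. If an answer is uniform among the top $Z\ge1$ points counted by some $Z_l$, then $\Gamma$ is multiplied in expectation by
$$\frac{\sqrt{Z+1}}Z\sum_{j=1}^Zj^{-1/2}\le2\sqrt2.$$
Other answers leave $\Gamma$ unchanged.

By the claim, for each history $\sigma$ the probabilities $P_a(\sigma,v)$ of these top ranks are equal, up to an error that vanishes as $\delta\to0$ and $J\to\infty$. The number of histories and the size of $\Gamma$ are bounded in terms of $r$ and $n$. So after $q$ calls, $E\Gamma\le(2\sqrt2)^q+o(1)\le3^q$ for suitable $\delta$ and $J$.

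If the top points of at least $r/2$ rays have been returned, then $\Gamma\ge(n+1)^{r/4}$. By Markov's inequality, this has probability at most $1/4$. Hence there is a ray $j$ whose top point is returned with probability at most $3/4$.

Take the target with parameters $j$ and $\tau=a_{jn}$. That top point is the only point of the support with value $2$, and both values have probability at least $1/(rn)$. The true run agrees with the blank run until this point is returned. It therefore needs more than $q$ calls with probability at least $1/4$, and its expected cost is $\Omega(r\log n)$. □

## References

- Canonne, C. L., Ron, D., & Servedio, R. A. (2015). Testing probability distributions using conditional samples. *SIAM Journal on Computing*, 44(3).
- Chakraborty, S., Fischer, E., Goldhirsh, Y., & Matsliah, A. (2016). On the power of conditional samples in distribution testing. *SIAM Journal on Computing*, 45(4).
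- Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2).
- Cohn, D., Atlas, L., & Ladner, R. (1994). Improving generalization with active learning. *Machine Learning*, 15(2).
- Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3).
- Dughmi, S., Haghifam, M., & Kalayci, Y. H. (2026). Adaptive generate-rank-verify: inference-time search with costly verification. arXiv:2605.17609.
- Fine, S., & Mansour, Y. (2007). Active sampling for multiple output identification. *Machine Learning*, 69, 213–228.
- Gouleakis, T., Tzamos, C., & Zampetakis, M. (2017). Faster sublinear algorithms using conditional sampling. In *Symposium on discrete algorithms (SODA)*.
- Hanneke, S. (2024). The star number and eluder dimension: elementary observations about the dimensions of disagreement. In *Conference on learning theory (COLT)*.
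- Hanneke, S., & Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research*, 16.
- Haussler, D., Littlestone, N., & Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2).
- Kane, D. M., Lovett, S., Moran, S., & Zhang, J. (2017). Active classification with comparison queries. In *Foundations of computer science (FOCS)*.
- Li, G., Kamath, P., Foster, D. J., & Srebro, N. (2022). Understanding the eluder dimension. In *Advances in neural information processing systems (NeurIPS)*.
- Moran, S., Snir, M., & Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32(4).
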